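\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\renewcommand{\epsilon}{\varepsilon}

\title{The sample complexity of purity estimation\\ with persistent quantum memory}
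\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies of an $n$-qubit state $\rho$ are needed to estimate $\tr(\rho^2)$ to additive error $\epsilon$ with $k$ qubits of quantum memory. The answer was known for protocols that erase their memory after every second copy. We remove this assumption: the memory may stay coherent for the entire experiment and interact with every copy.
\begin{itemize}
\item \textbf{Purity estimation}: For all $0\le k\le n$ and $0<\epsilon\le1/40$, the sample complexity is $\Theta(\med\{1/\epsilon^2,2^{n/2}/\epsilon,2^{n-k}/\epsilon^2\})$. The two-copy protocol of Gong, Haferkamp, Ye and Zhang is therefore optimal, up to an absolute constant, among all protocols with the same amount of memory.
\item \textbf{Purity testing}: Distinguishing pure states from the maximally mixed state takes $\Theta(\min\{2^{n/2},2^{n-k}\})$ copies. The previous lower bound for persistent memory was $2^{\Omega(n-k)}$.
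\end{itemize}
The first result also gives the sample complexity of inner product estimation by two parties who take turns and keep $k$ qubits in total, in storage or in transit.
\end{abstract}

\section{Introduction}
The purity $\tr(\rho^2)$ is a basic measure of the noise in a prepared quantum state. The cost of estimating it depends on how much quantum information the experimenter can store. With room for a full $n$-qubit copy, the swap test reaches additive error $\epsilon$ from $O(1/\epsilon^2)$ copies. With no quantum storage, $\Omega(2^{n/2})$ copies are needed already for constant $\epsilon$~\cite{CCHL}.

Gong, Haferkamp, Ye and Zhang~\cite{GHYZ} studied the intermediate case of $k$ qubits. They gave a protocol that uses $O(\med\{1/\epsilon^2,2^{n/2}/\epsilon,2^{n-k}/\epsilon^2\})$ copies, and a lower bound with $2^{n/2}/\sqrt\epsilon$ as the middle term. Li, Liu, Tian, Qin and Lui~\cite{LLTQL} have since closed this gap. Both lower bounds assume that the memory is \emph{reset after every second copy}.

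A small register need not be used in this way. A protocol can hold part of one copy until a suitable partner arrives, purify what it holds, or accumulate weak interactions with many copies. To find out what $k$ qubits can do, one has to allow such strategies. We therefore work in the original memory model of Chen, Cotler, Huang and Li~\cite{CCHL}.

\begin{problem}[Purity estimation with persistent memory, informal, see Definition~\ref{def:model}]\label{prob:main}
Copies of $\rho$ arrive one at a time. On each arrival the protocol applies an arbitrary, adaptively chosen quantum operation to the new copy and its memory. It keeps $k$ qubits and an unlimited classical record. The goal is to estimate $\tr(\rho^2)$ within $\epsilon$ with probability at least $2/3$.
\end{problem}

Our main result settles this problem in all three parameters.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro}
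The sample complexity of Problem~\ref{prob:main} is
\[
\Theta\left(\med\left\{\frac1{\epsilon^2},\frac{2^{n/2}}{\epsilon},\frac{2^{n-k}}{\epsilon^2}\right\}\right).
\]
\end{theorem}

\noindent The upper bound is that of Ref.~\cite{GHYZ}. The lower bound is new, and it contains the purity estimation lower bounds of Refs.~\cite{GHYZ,LLTQL} as the special case of a memory that is reset. It is new even at constant accuracy, where we obtain it for the usual testing problem.

\begin{theorem}[Informal, see Theorem~\ref{thm:testing}]\label{thm:introtest}
With $k$ qubits of persistent memory, distinguishing pure states from the maximally mixed state takes $\Theta(\min\{2^{n/2},2^{n-k}\})$ copies.
\end{theorem}

\noindent Chen, Gong and Ye~\cite{CGY} proved this tradeoff with resets. Without resets, the best bound we know of is the $2^{\Omega(n-k)}$ of Arunachalam and Schatzki~\cite{AS26}. A bound of the form $2^{c(n-k)}$ must have $c\le1/2$, so at $k=n/2$ it gives at most $2^{n/4}$. At this memory size we obtain $2^{n/2}$ for testing and $2^{n/2}/\epsilon$ for estimation.

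Our hard instance puts half of its weight on a random subspace of dimension $r\approx1/\epsilon$. Write $d=2^n$ and $K=2^k$. The proof has two parts. First, a protocol that tells this state from the maximally mixed state using $T$ copies must satisfy
\[
T\bigl(\cI+K/r+\sqrt K\bigr)=\Omega(rd),
\]
where $\cI$ is the mutual information between the subspace and the classical record. Second, $\cI=O(T/r)$ whenever this term matters, which is the rate achieved with no memory at all. The second part takes most of the work. Without resets, the likelihood does not factor over rounds, and the contributions of different copies to the score are correlated. We bound these correlations on every dyadic time scale and show that the bounds sum to a constant.

\subsection{Related works}

\paragraph{Purity and inner product estimation.}
The single-copy upper bound is due to Anshu, Landau and Liu~\cite{ALL}. Ref.~\cite{AS24} studies inner product estimation with a bound on the total quantum communication. For single-copy measurements, Ref.~\cite{LW} treats purity estimation with multiplicative error, and Ref.~\cite{AB} derives the purity testing bound from partial transposition. Random states of rank about $1/\epsilon$ were introduced as hard instances for our task in Ref.~\cite{GHYZ}. The argument of Ref.~\cite{LLTQL} uses a rank-one spike and relies on the likelihood being a product over pairs of copies.

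\paragraph{Persistent memory.}
Tao and Shen~\cite{TS} developed a backward induction with operator resolvents for estimating linear observables with persistent memory. The potential in the proof of Theorem~\ref{thm:reduce} is an instance of their idea, and we prove the form we need. Their testing theorem concerns states $(\id\pm\theta G)/d$ with $\|G\|\le1$. These have purity at most $2/d$, so they cannot serve as hard instances when $\epsilon\gg1/d$. We bound the increments of the potential differently, using a transport inequality and a random matrix estimate.

\paragraph{Fisher information.}
Gill and Massar~\cite{GM} bounded the trace of the Fisher information of single-copy measurements. Versions for joint measurements on boundedly many copies underlie recent tomography lower bounds~\cite{KLMR,NZ}. Our Theorem~\ref{thm:fisher} is a bound of this type for measurements that may entangle all the copies through a small memory.

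\subsection{Outlook}

\paragraph{Two-way communication.}
Our inner product bound covers parties who process their copies in turn. It does not answer the question in Ref.~\cite{GHYZ} about parties who interact while both hold unmeasured copies.

\paragraph{Higher moments.}
It would be interesting to know whether persistent memory helps for $\tr(\rho^j)$ with $j\ge3$.

\subsection{Roadmap}
Section~\ref{sec:prelim} gives the model and the standard tools. Section~\ref{sec:reduce} relates distinguishing to the information $\cI$. Section~\ref{sec:fisher} bounds the Fisher information. Section~\ref{sec:final} combines the two.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d=2^n$ and $K=2^k\le d$. The memory is $\sM=\mathbb C^K$ and one copy lives in $\sB=\mathbb C^d$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letter $C$ denotes absolute constants, which may change from line to line and which we do not optimize.

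\subsection{Protocols with persistent memory}
\begin{definition}\label{def:model}
A protocol with $T$ copies and $k$ qubits of persistent memory is a finite rooted tree of depth $T$. Each internal node $u$ carries completely positive maps $\Phi_{u,x}$ from $\sM\otimes\sB$ to $\sM$, one for each child $ux$, whose sum preserves the trace. At $u$ the protocol applies this instrument to the memory and a fresh copy, and moves to the child given by the outcome. The instrument at the root discards its memory input, and may prepare any initial state itself. The output is a function of the leaf.
\end{definition}

We write $u_t$ for the node reached at depth $t$, and $\ell=u_T$. Composing the maps along the path to a node $u$ of depth $t$ gives a completely positive map $\cE_u$ from $\sB^{\otimes t}$ to $\sM$. Thus $\Pr[u]=\tr\cE_u(\rho^{\otimes t})$, and the sum of the $\cE_u$ at a given depth preserves the trace. A star denotes the adjoint map.

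\subsection{Basic results in quantum information}
A unital completely positive map $\Psi$ satisfies the Kadison and Choi inequalities~\cite{Choi}:
\begin{equation}\label{eq:choi}
\Psi(X)^2\le\Psi(X^2)\quad(X=X^\dagger),\qquad \Psi(X)^{-1}\le\Psi(X^{-1})\quad(X>0).
\end{equation}
Let $f^\Gamma$ be the partial transpose on $\sB$ of an operator $f\ge0$ on $\sM\otimes\sB$. Then
\begin{equation}\label{eq:pt}
\tr_\sB\bigl((f^\Gamma)^2\bigr)=\tr_\sB(f^2),\qquad \|f^\Gamma\|\le\|\tr_\sB f\|.
\end{equation}
The identity is immediate in a basis. The inequality holds because the maps $X\mapsto\tr(X)\id\pm X^{\mathsf T}$ have Choi matrices $\id\pm\SWAP\ge0$.

\begin{lemma}\label{lem:entropy}
Let $\Omega$ be a state on $\sM\otimes\sB^{\otimes m}$ with $\Omega\le W\,\Omega_\sM\otimes\rho^{\otimes m}$. Let $0\le\Pi\le\id$ act on $\sM\otimes\sB$, and put $\delta=\tr(\Pi\,\Omega_\sM\otimes\rho)$. For every $z>1$,
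\[
\sum_{s=1}^m\tr(\Pi\,\Omega_{\sM s})\le\frac{\ln W+mz\delta}{\ln z}.
\]
\end{lemma}
\begin{proof}
Put $D_s=D(\Omega_{\sM s}\|\Omega_\sM\otimes\rho)$. Entropy conditioned on $\sM$ is subadditive~\cite{LR}, so $\sum_sD_s\le D(\Omega\|\Omega_\sM\otimes\rho^{\otimes m})\le\ln W$. Measuring $\{\Pi,\id-\Pi\}$ and using the variational formula for classical relative entropy gives $\tr(\Pi\,\Omega_{\sM s})\ln z\le D_s+\ln(1+z\delta)$. Sum over $s$.
\end{proof}

\begin{lemma}\label{lem:young}
There is an operator $\Lambda\ge0$ on $\sB^{\otimes m}$ with $\sum_{s=1}^m\SWAP_{s,m+1}\le\Lambda\otimes\id$, such that $\tr(\rho^{\otimes m}\Lambda^8)\le Cm^4$ whenever $\|\rho\|\le m^{-2}$.
\end{lemma}
\begin{proof}
Let $\Lambda$ act on the isotypic component of each Young diagram $\nu\vdash m$ as the first row length $\nu_1$. On this component the eigenvalues of the sum of swaps are contents of boxes that can be added to $\nu$~\cite{OV}, so they are at most $\nu_1$.

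Under $\rho^{\otimes m}$, the variable $\nu_1$ is distributed as the length of the longest weakly increasing subsequence of $m$ independent letters drawn from the spectrum of $\rho$ (see, e.g., Ref.~\cite{OW}). Any $j\le m$ given letters are weakly increasing with probability
\[
\frac1{j!}\sum_{\pi\in S_j}\prod_{\text{cycles }c}\tr\rho^{|c|}\le\frac1{j!}\prod_{i<j}(1+i\|\rho\|)\le\frac e{j!}.
\]
Hence $\Pr[\nu_1\ge j]\le e(e^2m/j^2)^j$, which gives the moment bound.
\end{proof}

\subsection{Gaussian and Haar random matrices}
A standard Gaussian vector or matrix has independent circular complex Gaussian entries of variance one. We use three known inequalities.
\begin{enumerate}
\item[(G1)] (Talagrand~\cite{Tal}.) A random vector $Y$ whose law has relative entropy $D$ with respect to the standard Gaussian can be coupled to a standard Gaussian $Y_0$ with $\E\|Y-Y_0\|_2^2\le CD$.
\item[(G2)] (Maurey and Pisier~\cite{Pis}.) A locally Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\E|\varphi-\E\varphi|^4\le C\,\E|\nabla\varphi|^4$.
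\item[(G3)] (Logarithmic Sobolev inequality~\cite{MM}.) For Haar measure and the Frobenius metric on $U(d)$, a Lipschitz function $h$ satisfies $\E[h^2\ln(h^2/\E h^2)]\le(C/d)\,\E|\nabla h|^2$.
\end{enumerate}

\section{From distinguishing to learning}\label{sec:reduce}
\begin{problem}\label{prob:dist}
Fix $1\le r\le d/2$ and $0<\theta\le1$. Let $P$ be a Haar random projector of rank $r$, and put
\[
\rho_P=\theta P/r+(1-\theta)\id/d.
\]
The goal is to accept $\id/d$ with probability at most $1/3$, and to accept $\rho_P$ with probability at least $2/3$ on average over $P$.
\end{problem}

Let $\cI$ be the mutual information between $P$ and the leaf $\ell$ when the input is $\rho_P$. For $g$ on $\sM\otimes\sB$ and $X$ on $\sB$, write $g[X]=\tr_\sB(g(\id\otimes X))$. Let $\lambda_+(\cdot)$ be the positive part of the largest eigenvalue. The next lemma is the source of the term $2^{n-k}/\epsilon^2$.

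\begin{lemma}\label{lem:matrix}
Let $g$ be Hermitian with $\|g\|\le1$ and $\tr_\sB g\le-\frac14\tr_\sB g^2$. For a standard Gaussian $d\times r$ matrix $Y$,
\[
\E\,\lambda_+(g[YY^\dagger])\le C(K/r+\sqrt K).
\]
\end{lemma}
\begin{proof}
Fix $s\ge1$. Put $A=s\id+\frac r4\tr_\sB g^2$, $G=A^{-1/2}gA^{-1/2}$ and $\Sigma=\tr_\sB G^2$. Then
\[
\|G\|\le\frac1s,\qquad \Sigma\le\frac1sA^{-1/2}(\tr_\sB g^2)A^{-1/2}\le\frac4{rs}\id.
\]
For the columns $y_j$ of $Y$, let $X_j=G[y_jy_j^\dagger-\id]$ and $X=\sum_jX_j$. The $X_j$ are independent and centered, and $\E X_j^2=\Sigma$ by Wick's formula. If $\|X\|\le1$, then $g[YY^\dagger]\le A+r\tr_\sB g\le s\id$. So $\Pr[\lambda_+(g[YY^\dagger])>s]\le\E\|X\|^4$.

The norm of $\sum_jX_j^2$ equals that of the block matrix $(X_iX_j)_{i,j}$. Separating its diagonal blocks gives
\[
\|X\|^2\le\max_j\|X_j\|^2+\Bigl(\sum_{i\ne j}\|X_iX_j\|_2^2\Bigr)^{1/2}+\Bigl\|\sum_{i<j}(X_iX_j+X_jX_i)\Bigr\|_2.
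\]
We have $\E\|X_iX_j\|_2^2=\tr\Sigma^2$ for $i\ne j$, and the terms of the last sum are uncorrelated. Therefore
\[
\E\|X\|^4\le C\,\E\max_j\|X_j\|^4+CK/s^2.
\]

For the maximum, first note that $(\E\|X_1\|)^2\le\tr\Sigma\le4K/(rs)$. The gradient of $y_1\mapsto\|X_1\|$ has squared norm at most $4\|G^2[y_1y_1^\dagger]\|$. By (G2) and Wick's formula,
\[
\E\bigl|\|X_1\|-\E\|X_1\|\bigr|^4\le C\,\E\|G^2[y_1y_1^\dagger]\|_2^2=C(\tr\Sigma^2+\tr G^4)\le\frac{CK}{rs^2}.
\]
Summing these deviations over $j$ gives $\E\max_j\|X_j\|^4\le C(K^2/r^2+K)/s^2$. Thus $\Pr[\lambda_+(g[YY^\dagger])>s]\le C(K/r+\sqrt K)^2/s^2$. Integrating over $s$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:reduce}
A protocol that solves Problem~\ref{prob:dist} satisfies $T(\cI+K/r+\sqrt K)\ge rd/C$.
\end{theorem}
\begin{proof}
We use a backward resolvent potential, as in Ref.~\cite{TS}. Put $f_\ell=2\id_\sM$ at accepting leaves and $f_\ell=\id_\sM$ at the others. At internal nodes define
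\[
F_u=\sum_x\Phi_{u,x}^*(f_{ux}),\qquad f_u=\frac1d\tr_\sB F_u,\qquad g_u=f_u^{-1}\otimes\id-F_u^{-1}.
\]
All $f_u$ and $F_u$ lie between $\id$ and $2\id$, so $\|g_u\|\le1/2$. Expanding $g_uF_ug_u=f_u^{-1}F_uf_u^{-1}-2f_u^{-1}+F_u^{-1}$ shows that
\begin{equation}\label{eq:drift}
\tr_\sB g_u=-\tr_\sB(g_uF_ug_u)\le-\tr_\sB g_u^2\le0.
\end{equation}

Let $V_t=\E_P\sum_u\tr(\cE_u(\rho_P^{\otimes t})f_u^{-1})$, where $u$ ranges over depth $t$. At the root, $f_u$ is the scalar $1+\Pr[\text{accept }\id/d]$, so $V_0\ge3/4$. Also $V_T=1-\frac12\E_P\Pr[\text{accept }\rho_P]\le2/3$. By \eqref{eq:choi} and then \eqref{eq:drift},
\[
V_t-V_{t+1}\le\E_P\sum_u\tr\bigl((\cE_u(\rho_P^{\otimes t})\otimes\rho_P)g_u\bigr)\le\frac1r\,\E\,\lambda_+(g_{u_t}[P]).
\]
Realize $P$ as the projector onto the column space of a standard Gaussian $d\times r$ matrix $Y$. Unitary invariance gives $\E[YY^\dagger\mid P]=dP$, and $u_t$ depends on $Y$ only through $P$. Since $\lambda_+$ is convex,
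\[
V_t-V_{t+1}\le\frac1{rd}\,\E\,\lambda_+(g_{u_t}[YY^\dagger]).
\]

Apply (G1) to the law of $Y$ given $u_t$. This gives $Y=Y_0+\Delta$, where $Y_0$ is standard Gaussian and independent of $u_t$, and $\E\|\Delta\|_2^2\le C\cI$. For any vectors $\alpha,\beta$,
\[
\langle\alpha+\beta|g_u|\alpha+\beta\rangle\le\langle\alpha|g_u'|\alpha\rangle+3\|\beta\|_2^2,\qquad g_u'=g_u+\tfrac12g_u^2.
\]
Summing over columns gives $g_u[YY^\dagger]\le g_u'[Y_0Y_0^\dagger]+3\|\Delta\|_2^2\,\id$. We have $\|g_u'\|\le1$ and $g_u'^2\le2g_u^2$, so by \eqref{eq:drift} Lemma~\ref{lem:matrix} applies to $g_u'$. Hence $V_t-V_{t+1}\le C(\cI+K/r+\sqrt K)/(rd)$. These $T$ differences sum to at least $1/12$.
\end{proof}

\section{Fisher information with persistent memory}\label{sec:fisher}
In this section $n$ exceeds a large absolute constant, $T\le d$ is a power of two, and $\theta=1/2$. We fix $P$ and put $Q=\id-P$, so that the input is
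\[
\rho=aP+bQ,\qquad a=\frac1{2r}+\frac1{2d}\le\frac1r,\qquad b=\frac1{2d}.
\]
Expectations are over the outcomes of the protocol on this input.

\subsection{Retrodicted states}
Write $\varrho_t=(\rho^{1/2})^{\otimes t}$. For a node $u$ of depth $t$ and positive probability, define
\[
\cC_u(N)=\frac{\varrho_t\,\cE_u^*(N)\,\varrho_t}{\Pr[u]},\qquad v_u=\cC_u(\id).
\]
The map $\cC_u$ is completely positive, and $v_u$ is a state on $t$ copies of $\sB$, which we call \emph{sites}. We denote its marginal on a set $I$ of sites by $v_u^I$.

Let $u'$ range over the descendants of $u$ at depth $t'$. Running steps $t+1,\dots,t'$ on copies of $\rho$ defines a POVM $\{N_{u'}\}$ on the memory at $u$.

\begin{lemma}\label{lem:cut}
Put $w_{t,t'}=\tr(N_{u'})/\Pr[u'\mid u]$. Then:
\begin{enumerate}
\item[(a)] $\E[v_{u'}\mid u]=v_u\otimes\rho^{\otimes(t'-t)}$. In particular, $\E v_{u_t}=\rho^{\otimes t}$.
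\item[(b)] $v_{u'}^{[t]}=\cC_u(N_{u'})/\Pr[u'\mid u]\le w_{t,t'}\,v_u$, and $\Pr[w_{t,t'}>d^4]\le d^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\sum_{u'}\cE_{u'}^*(\id)=\cE_u^*(\id)\otimes\id$. Tracing out the later sites of $v_{u'}$ amounts to feeding $\rho$ into the later steps, which gives the identity in (b). The rest follows from $N_{u'}\le\tr(N_{u'})\id$, from $\E w_{t,t'}\le K\le d$, and from Markov's inequality.
\end{proof}

For a set $I$ of sites, define the following functions of the leaf:
\[
\gamma_I=\sum_{s\in I}v_\ell^{\{s\}},\qquad Z_I=P\gamma_IQ+Q\gamma_IP.
\]
We will see in Section~\ref{sec:final} that $Z_{[T]}$ determines the score for rotations of $P$. It lies in the real space $\cV$ of Hermitian matrices $c$ with $PcP=QcQ=0$, which has dimension at most $2rd$. Write $c_I$ for the sum of $c$ acting on each site of $I$. For $c\in\cV$ we have $\tr(\rho c)=0$ and $\langle Z_I,c\rangle=\tr(v_\ell c_I)$.

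\begin{theorem}\label{thm:fisher}
We have $\E\|Z_{[T]}\|_2^2\le\lambda T$ with $\lambda=Cn^{10}$. If $r\ge d^{1/5}$ or $K\le d^{3/4}$, the same holds with $\lambda=C$.
\end{theorem}

The next three subsections give three bounds on $\E\langle Z_I,Z_J\rangle$. In each, $I$ and $J$ are the left and right halves of a dyadic subinterval of $[T]$, both of length $m$. The last site of $I$ is $t$, we write $u=u_t$, and $\{N_\ell\}$ is the POVM from $u$ to the leaves.

\subsection{Subspaces of small dimension}
\begin{lemma}\label{lem:small}
$\E\langle Z_I,Z_J\rangle\le m\sqrt{2rK/d}$.
\end{lemma}
\begin{proof}
Let $e\in\cV$ be a unit vector and $\kappa=2\sqrt{ab}/(a+b)$. Then $\rho^{1/2}e\rho^{1/2}=\kappa(\rho e+e\rho)/2$, and $\kappa^2\tr(\rho e^2)=2ab/(a+b)\le1/d$. By Cauchy--Schwarz, every Hermitian $O$ satisfies
\begin{equation}\label{eq:qfi}
|\tr(O\varrho_te_I\varrho_t)|^2\le\frac md\tr(\rho^{\otimes t}O^2).
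\end{equation}
Given $u$, the operators $M_\ell=\Pr[\ell\mid u]\,\varrho_m^{-1}v_\ell^J\varrho_m^{-1}$ form a POVM by Lemma~\ref{lem:cut}(a). Apply the same inequality on the sites of $J$ to $O=\sum_\ell\langle Z_J,e\rangle M_\ell$. With \eqref{eq:choi}, this gives $\E[\langle Z_J,e\rangle^2\mid u]\le m/d$.

Let $\{e_i\}$ be an orthonormal basis of $\cV$ and $\zeta_i=\langle Z_J,e_i\rangle$. By duality, every complex random variable $\beta$ satisfies $\sum_i|\E[\zeta_i\beta\mid u]|^2\le(m/d)\E[|\beta|^2\mid u]$. Let $\sigma_u$ be the normalized memory state at $u$, and put $X_{u,i}=\sum_\ell\zeta_iN_\ell$. Taking for $\beta$ the entries of $N_\ell\sigma_u^{1/2}/\Pr[\ell\mid u]$, we obtain
\[
\sum_i\tr(\sigma_uX_{u,i}^2)\le\frac md\sum_\ell\frac{\tr(\sigma_uN_\ell^2)}{\tr(\sigma_uN_\ell)}\le\frac md\sum_\ell\tr N_\ell\le\frac{mK}d.
\]
Here the sums run over leaves of positive probability.

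Put $O_i=\sum_u\cE_u^*(X_{u,i})$. By \eqref{eq:choi}, $\sum_i\tr(\rho^{\otimes t}O_i^2)\le mK/d$. By Lemma~\ref{lem:cut}(b), $\E\langle Z_I,Z_J\rangle=\sum_i\tr(O_i\varrho_t(e_i)_I\varrho_t)$. Now \eqref{eq:qfi} and Cauchy--Schwarz bound this sum by $(2rd\cdot m/d)^{1/2}(mK/d)^{1/2}$.
\end{proof}

\subsection{Long intervals}
Lemma~\ref{lem:cut}(b) decouples the past from the future at the price of a factor $d^4$. This factor is harmless in moments of order $p=4n$, because $d^4=2^p$. To use such moments we need to control the higher marginals of $v_u$.

Let $\mathcal Z(X)=X-\tr(X)\rho$. Put $\tau_0=1$, and for $1\le j\le p$ put
\[
\tau_j=\sum_{s_1,\dots,s_j\in I\text{ distinct}}\mathcal Z^{\otimes j}\bigl(v_u^{(s_1,\dots,s_j)}\bigr).
\]
Let $\cG$ be the event that $w_{t_0,t}\le d^4$ for all $1\le t_0<t$. It is determined by $u$.

\begin{lemma}\label{lem:tensor}
For $0\le j\le p$, we have $\E[1_\cG\|\tau_j\|_2^2]\le(4p^5m)^j$.
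\end{lemma}
\begin{proof}
Let $j\ge1$, and color the sites of $I$ independently and uniformly with $j$ colors. Then $\tau_j$ is $j^j$ times the average of the partial sum $\tau$ in which each $s_i$ has color $i$. By convexity it suffices to prove $\E[1_\cG\|\tau\|_2^2]\le(4p^3m)^j$ for a fixed coloring.

Put $S=\SWAP-\rho\otimes\id-\id\otimes\rho+\tr(\rho^2)\id$. Then $\|S\|\le4$ and $\tr(\mathcal Z(X)\mathcal Z(X'))=\tr((X\otimes X')S)$. Consequently
\[
\E[1_\cG\|\tau\|_2^2]=\tr(\Omega Y_1\cdots Y_j),\qquad \Omega=\E[1_\cG\,v_u\otimes v_u].
\]
Here $Y_i$ is the sum of $S_{ss'}$ over sites $s$ of the first replica and $s'$ of the second, both of color $i$.

Split $Y_i$ into pieces. Each term with $s=s'$ is a piece. For each ordered pair $(A,B)$ of sibling dyadic subintervals of $I$, the terms with $s\in A$ and $s'\in B$ form a piece $H$. Apply Lemma~\ref{lem:cut}(b) at the boundary between $A$ and $B$, and then Lemma~\ref{lem:cut}(a). This shows that the marginal of $\Omega$ on $A$ in the first replica and $B$ in the second is at most $d^4\rho^{\otimes2|A|}$.

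The partial trace of $S$ against $\rho$ on either side is zero. So a term of $\tr(\rho^{\otimes2|A|}H^p)$ vanishes if some site occurs in it exactly once. At most $(p^p|A|^{p/2})^2$ terms remain, and thus $\tr(\Omega H^p)^{1/p}\le8p^2|A|$. Summed over all pieces of $Y_i$, these $p$-th moment norms total at most $4m+8p^2nm\le4p^3m$.

Pieces of different colors commute, and $\tr\Omega\le1$. Expanding $Y_1\cdots Y_j$ into products of pieces and applying the classical H\"older inequality to each product finishes the proof.
\end{proof}

\begin{lemma}\label{lem:long}
With $\mu=\min\{m,r\}$,
\[
\E\langle Z_I,Z_J\rangle\le Cn^4\mu^{-1/4}\sqrt{m\,(m+\E\|Z_J\|_2^2)}.
\]
\end{lemma}
\begin{proof}
Put $c=Z_J/\max\{\|Z_J\|_2,\sqrt m\}$ and $\xi=\langle Z_I,c\rangle$. By Cauchy--Schwarz it suffices to show $(\E\xi^2)^{1/2}\le Cn^4\mu^{-1/4}\sqrt m$.

Let $\cH$ be the event that $\cG$ holds and $w_{t,T}\le d^4$. Its complement has probability at most $d^{-2}$, and $|\xi|\le m\le d$, so the complement contributes at most $1$ to $\E\xi^2$. As $p$ is even, Jensen's inequality and Lemma~\ref{lem:cut}(b) give
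\begin{equation}\label{eq:decouple}
\E[1_\cH\,\xi^p]\le\E[1_\cH\tr(v_\ell c_I^p)]\le2^p\,\E[1_\cG\tr(v_uc_I^p)].
\end{equation}

We first show that $c$ is spread out given $u$. Fix $e\in\cV$ with $\|e\|_2\le1$. Then $\tr(\rho e)=0$ and $|\tr(\rho e^q)|\le1/r$ for $q\ge2$. Use Lemma~\ref{lem:cut}(a) and expand over partitions of $[p]$ without singletons:
\[
\E[\langle Z_J,e\rangle^p\mid u]\le\tr(\rho^{\otimes m}e_J^p)\le p^p\max\{1,m/r\}^{p/2}=p^p(m/\mu)^{p/2}.
\]
So if $c'$ is a conditionally independent copy of $c$,
\begin{equation}\label{eq:spread}
\E[|\langle c,c'\rangle|^i\mid u]\le(p/\sqrt\mu)^i\qquad(0\le i\le p).
\end{equation}

Now expand $c_I^p$ according to which of the $p$ factors act on the same site. A block of $q$ factors gives $c^q$, which we split into the scalar $\tr(\rho c^q)$ and the centered operator $c^q-\tr(\rho c^q)\id$. This writes $\tr(v_uc_I^p)$ as a sum of at most $(2p)^p$ terms of the form
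\[
\kappa(c)\,\langle\tau_j,c^{q_1}\otimes\cdots\otimes c^{q_j}\rangle.
\]
Here $q_1,\dots,q_j$ are the sizes of the centered blocks. The factor $\kappa(c)$ collects the $j_0$ scalar blocks, summed over their sites. Scalar blocks of size one vanish, so we may assume that all have size at least two, and $|\kappa(c)|\le(m/r)^{j_0}$.

Let $j_1$ of the $q_i$ equal one. Since $|\langle c^q,c'^q\rangle|\le1$, \eqref{eq:spread} gives
\[
\Bigl\|\E\Bigl[\kappa(c)\bigotimes_ic^{q_i}\Bigm|u\Bigr]\Bigr\|_2^2
=\E\Bigl[\kappa(c)\kappa(c')\prod_i\langle c^{q_i},c'^{q_i}\rangle\Bigm|u\Bigr]
\le(m/r)^{2j_0}(p/\sqrt\mu)^{j_1}.
\]
By Lemma~\ref{lem:tensor}, the expectation of the term on $\cG$ is at most $(4p^5m)^{j/2}(m/r)^{j_0}(p/\sqrt\mu)^{j_1/2}$.

Put $\beta=2p^3\sqrt m\,\mu^{-1/4}\ge1$. In the last bound each singleton contributes a factor $\beta$. Every other block contributes at most $\beta^2$, because both $\sqrt m$ and $m/r$ are at most $m/\sqrt\mu$. Each term is therefore at most $\beta^p$. By \eqref{eq:decouple}, $(\E\xi^2)^{1/2}\le4p\beta+1$, as required.
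\end{proof}

\subsection{Short intervals}
Lemma~\ref{lem:long} gives nothing useful when $m$ is a small power of $n$. On these scales we use two monogamy arguments. Roughly, the memory can predict only a constant number of the sites in $J$, and it can be highly entangled with only a constant number of the sites in $I$.

\begin{lemma}\label{lem:short}
If $r\ge d^{1/5}$ and $m\le n^{20}$, then $\E\langle Z_I,Z_J\rangle\le Cm^{3/4}$.
\end{lemma}
\begin{proof}
As $n$ is large, $m^2r^{-1/4}\le d^{-1/30}$. By Cauchy--Schwarz,
\[
\langle Z_I,Z_J\rangle=2\operatorname{Re}\tr(\gamma_IP\gamma_JQ)\le\tr(\gamma_IP\gamma_JP)+\tr(\gamma_IQ\gamma_JQ).
\]
So we fix $R\in\{P,Q\}$ and bound $\E\tr(\gamma_IR\gamma_JR)$.

Call a leaf \emph{good} if it has positive probability, $w_{t,T}\le d^4$, and $\|\gamma_J\|\le m^{3/4}$. Lemma~\ref{lem:young} gives $\|\gamma_J\|\le\tr(v_\ell^J\Lambda)$, and hence $\E\|\gamma_J\|^8\le Cm^4$. The other leaves thus have probability at most $Cm^{-2}$, and they contribute at most $C$.

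Fix $u$. Define an operator on $\sM\otimes\sB$ and a linear functional on such operators by
\[
f=\sum_{\ell\text{ good}}N_\ell\otimes R\gamma_JR,\qquad
\cL(h)=\sum_{s\in I}\tr\bigl(\SWAP_{s\sB}\,(\cC_u\otimes\mathrm{id})(h)\bigr).
\]
Then $\tr_\sB f\le m\id$. By Lemma~\ref{lem:cut}(b), $\cL(f)=\E[1_{\rm good}\tr(\gamma_IR\gamma_JR)\mid u]$.

We need two properties of $\cL$. By Lemma~\ref{lem:young},
\begin{equation}\label{eq:L1}
\cL(h)\le\|\tr_\sB h\|\,\tr(v_u^I\Lambda)\qquad(h\ge0).
\end{equation}
Next, define $\Theta$ by $\tr(\Theta(N\otimes O))=\tr(\cC_u(N)O^{\mathsf T})$. It is the transposed Choi matrix of $\cC_u$, so it is a state. Checking on product operators gives
\begin{equation}\label{eq:L2}
\cL(h)=\tr\Bigl(\Theta\sum_{s\in I}(h^\Gamma)_{\sM s}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 1: the large eigenvalues of $f$ carry little weight.}
For a nonzero projector $E$ on $\sM$, put $f_E=EfE$. Let $\Pi_E$ be the spectral projector of $f_E$ for eigenvalues above $r^{-1/2}$. We claim that
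\begin{equation}\label{eq:weight}
\tr(\Pi_Ef_E)\le100\tr E.
\end{equation}
Let $\tilde v_\ell=v_\ell^J$ for good leaves and $\tilde v_\ell=\rho^{\otimes m}$ otherwise. Consider the state
\[
\Omega=\frac1{\tr E}\sum_\ell EN_\ell E\otimes\tilde v_\ell,\qquad \Omega_\sM=\frac E{\tr E}.
\]
Good leaves satisfy $N_\ell\le d^4\Pr[\ell\mid u]\id$, so Lemma~\ref{lem:cut}(a) gives $\Omega\le2d^4\,\Omega_\sM\otimes\rho^{\otimes m}$. Since $\tr\Pi_E\le m\sqrt r\tr E$ and $\|\rho\|\le1/r$, the test $R\Pi_ER$ has $\delta\le mr^{-1/2}$ in Lemma~\ref{lem:entropy}. Taking $z=r^{1/4}$ there gives
\[
\frac{\tr(\Pi_Ef_E)}{\tr E}\le\sum_{s\in J}\tr(R\Pi_ER\,\Omega_{\sM s})\le\frac{\ln(2d^4)+1}{(\ln d)/20}\le100.
\]

\medskip\noindent\emph{Step 2: splitting the memory.}
We claim that there are orthogonal projectors $E_1,\dots,E_q$ with sum $\id_\sM$ and $q\le31$, such that each $f_{E_i}$ has a decomposition
\begin{equation}\label{eq:split}
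f_{E_i}=f^\lo+f^\hi,\qquad 0\le f^\lo\le r^{-1/4}\id,\qquad f^\hi\ge0,\qquad\|\tr_\sB f^\hi\|\le101.
\end{equation}
Given $E$, let $h$ be the part of $f_E$ with eigenvalues above $r^{-1/4}$. Then $\rank h\le mr^{1/4}\tr E$. Let $E'\le E$ be the spectral projector of $\tr_\sB h$ for eigenvalues above $101$. Compressing $f_E-h$ and $h$ to $E-E'$ shows that $E-E'$ satisfies \eqref{eq:split}.

If $E'\ne0$, put $h'=E'hE'\le f_{E'}$. The compression of $h'$ to the complement of $\Pi_{E'}$ has norm at most $r^{-1/2}$ and rank at most $\rank h$. By \eqref{eq:weight},
\[
101\tr E'\le\tr h'\le100\tr E'+mr^{-1/4}\tr E.
\]
Hence $\tr E'\le d^{-1/30}\tr E$. Start with $E=\id_\sM$, split off $E-E'$, and repeat with $E'$. As $K\le d$, this ends within $31$ rounds.

\medskip\noindent\emph{Step 3: the small eigenvalues.}
For a decomposition \eqref{eq:split}, put $A=(f^\lo)^\Gamma$. Goodness gives $0\le f_{E_i}^\Gamma\le m^{3/4}\id$. So by \eqref{eq:pt},
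\[
\|A\|\le\alpha:=m^{3/4}+101,\qquad \tr_\sB A^2=\tr_\sB(f^\lo)^2\le mr^{-1/4}\id\le d^{-1/30}\id.
\]
Let $A_s$ be $A$ acting on $\sM$ and site $s$. Regard a product $A_{s_1}\cdots A_{s_L}$ as an operator on $\sM$ and the sites that occur in it, and build it from left to right. The empty product has squared Frobenius norm $K\le d$. A factor on a new site multiplies this quantity by at most $\|\tr_\sB A^2\|\le d^{-1/30}$. Any other factor multiplies it by at most $\alpha^2$. So a product with at least $60$ distinct sites has norm at most $\alpha^L/\sqrt d$.

At most $m^{60}60^L$ products have fewer distinct sites, and each has norm at most $\alpha^L$. Take $L=\lceil\log_2(2m)\rceil$. Then $m^L=2^{O(\log^2n)}\le\sqrt d$, and
\[
\Bigl\|\sum_{s\in I}A_s\Bigr\|^L\le(m^{60}60^L+1)\alpha^L\le(C\alpha)^L.
\]
By \eqref{eq:L2}, $\cL(f^\lo)\le Cm^{3/4}$.

\medskip
To finish, note that $\cL$ is nonnegative on tensor products of positive operators, and that $N_\ell\le q\sum_iE_iN_\ell E_i$. Using Step~3 for each $f^\lo$ and \eqref{eq:L1} for each $f^\hi$, we get
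\[
\cL(f)\le q\sum_i\cL(f_{E_i})\le C\bigl(m^{3/4}+\tr(v_u^I\Lambda)\bigr).
\]
Finally, $\E\tr(v_u^I\Lambda)=\tr(\rho^{\otimes m}\Lambda)\le C\sqrt m$.
\end{proof}

\subsection{Summing over scales}
\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Let $x_m^2$ be the maximum of $1+\E\|Z_I\|_2^2/m$ over dyadic intervals $I$ of length $m$. Then $x_1\le\sqrt2$. Suppose that $\E\langle Z_I,Z_J\rangle\le\delta_m\,m\,x_m$ for all siblings of length $m$. Expanding $\|Z_I+Z_J\|_2^2$ gives $x_{2m}^2\le x_m^2+\delta_mx_m$, so $x_{2m}\le x_m+\delta_m/2$. Therefore
\[
x_T\le\sqrt2+\tfrac12\sum_m\delta_m,
\]
where $m$ runs over at most $n$ powers of two.

Lemma~\ref{lem:long} always allows $\delta_m=Cn^4$, which proves the first assertion. If $r\ge d^{1/5}$, Lemma~\ref{lem:short} allows $\delta_m=Cm^{-1/4}$ for $m\le n^{20}$, and Lemma~\ref{lem:long} allows $\delta_m=C/n$ for larger $m$. If $r<d^{1/5}$ and $K\le d^{3/4}$, Lemma~\ref{lem:small} allows $\delta_m=\sqrt2\,d^{-1/40}$. In both cases the sum is bounded by a constant.
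\end{proof}

\section{Sample complexity of purity and inner product estimation}\label{sec:final}

\subsection{Purity estimation}
\begin{theorem}\label{thm:main}
Let $n\ge1$, $0\le k\le n$ and $0<\epsilon\le1/40$. The least number of copies with which a protocol with $k$ qubits of persistent memory estimates the purity of every $n$-qubit state within $\epsilon$, with probability at least $2/3$, is
\[
\Theta\left(\max\left\{\frac1{\epsilon^2},\min\left\{\frac{\sqrt d}\epsilon,\frac d{K\epsilon^2}\right\}\right\}\right)
=\Theta\left(\med\left\{\frac1{\epsilon^2},\frac{2^{n/2}}\epsilon,\frac{2^{n-k}}{\epsilon^2}\right\}\right).
\]
\end{theorem}
\begin{proof}
Ref.~\cite{GHYZ} gives a protocol with this sample complexity. It also shows that $\Omega(1/\epsilon^2)$ copies are needed for $\epsilon\le1/36$, even with arbitrary joint measurements. This settles the cases where $n$ is bounded or $\epsilon\le d^{-1/2}$. Otherwise it remains to prove $T=\Omega(\min\{\sqrt d/\epsilon,d/(K\epsilon^2)\})$. We may assume $T\le d$, since $\sqrt d/\epsilon\le d$. By adding unused copies we may assume that $T$ is a power of two.

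Take $\theta=1/2$ and $r=\lfloor1/(20\epsilon)\rfloor$. Then
\[
\tr(\rho_P^2)-\frac1d=\frac14\Bigl(\frac1r-\frac1d\Bigr)\ge\frac1{8r}>2\epsilon,
\]
so thresholding the estimate solves Problem~\ref{prob:dist}.

To bound $\cI$, write $P=UP_0U^\dagger$ with $U$ Haar random, and let $p_\ell(U)$ be the probability of the leaf $\ell$. Along the curve $e^{ixH}U$, the derivative of the input at $x=0$ is
\[
\frac c{2r}=\frac{\rho_P^{1/2}c\,\rho_P^{1/2}}{2r\sqrt{ab}},\qquad c=i[H,P]\in\cV,\qquad\|c\|_2\le\|H\|_2.
\]
The derivative of $p_\ell$ is thus $p_\ell\langle Z_{[T]},c\rangle/(2r\sqrt{ab})$. Since $4r^2ab\ge r/d$, we get $|\nabla\sqrt{p_\ell}|^2\le(d/4r)\,p_\ell\|Z_{[T]}\|_2^2$. Apply (G3) to each $\sqrt{p_\ell}$, sum over leaves, and use Theorem~\ref{thm:fisher} for each $P$:
\[
\cI=\sum_\ell\E_U\Bigl[p_\ell\ln\frac{p_\ell}{\E_Up_\ell}\Bigr]\le\frac Cr\,\E\|Z_{[T]}\|_2^2\le\frac{C\lambda T}r.
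\]
Insert this into Theorem~\ref{thm:reduce}. As $rd/\sqrt K\ge r\sqrt d$, we obtain
\[
T=\Omega\bigl(\min\{r\sqrt{d/\lambda},\ r^2d/K\}\bigr).
\]
If $r\ge d^{1/5}$ or $K\le d^{3/4}$, then $\lambda=C$ and we are done. Otherwise $r^2d/K\le rd^{9/20}$ while $\lambda=Cn^{10}$. The minimum is then $\Omega(r^2d/K)$, and we are done as well.
\end{proof}

The theorem also holds for the worst-case expected number of copies, which is the cost used in Ref.~\cite{LLTQL}. Stop the protocol after $100$ times that number of copies, and take the median of a constant number of runs to restore the success probability.

\subsection{Purity testing}
\begin{theorem}\label{thm:testing}
Let $0\le k\le n$. With $k$ qubits of persistent memory, $\Theta(\min\{2^{n/2},2^{n-k}\})$ copies are necessary and sufficient to accept every pure state and reject $\id/d$, each with probability at least $2/3$.
\end{theorem}
\begin{proof}
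The upper bound is in Ref.~\cite{CGY}. For the lower bound take $r=\theta=1$, so that $P=|\psi\rangle\langle\psi|$ and $\sqrt{p_\ell}=\|\cE_\ell^*(\id)^{1/2}|\psi\rangle^{\otimes T}\|_2$. Consider the curve $e^{ixH}U$. The component of $iH|\psi\rangle$ along $|\psi\rangle$ changes only the phase. Since $\sum_\ell\cE_\ell^*(\id)=\id$, the squared derivatives of the $\sqrt{p_\ell}$ sum to at most $T\|(\id-P)H|\psi\rangle\|_2^2$. Summing over an orthonormal basis of Hermitian matrices $H$ gives $\sum_\ell|\nabla\sqrt{p_\ell}|^2\le Td$ almost everywhere. So $\cI\le CT$ by (G3), and Theorem~\ref{thm:reduce} gives $T(T+K)=\Omega(d)$.
\end{proof}

\subsection{Inner product estimation}
Suppose that Alice receives copies of $\rho$, Bob receives copies of $\sigma$, and they take turns. In a turn, one party processes a fresh copy together with the qubits it holds. It may then store some qubits and send others, and it may send any classical message. Between turns, at most $k$ qubits in total are stored or in transit. This includes the one-way model of Ref.~\cite{GHYZ}, and it also lets qubits be kept or returned for later rounds.

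\begin{corollary}
For $0\le k\le n$ and $0<\epsilon\le1/40$, estimating $\tr(\rho\sigma)$ within $\epsilon$ in this model takes $\Theta(\med\{1/\epsilon^2,2^{n/2}/\epsilon,2^{n-k}/\epsilon^2\})$ copies.
\end{corollary}
\begin{proof}
The one-way protocol of Ref.~\cite{GHYZ} attains this bound. Conversely, setting $\sigma=\rho$ turns a protocol with $N$ copies of each state into a protocol for Theorem~\ref{thm:main} with $2N$ copies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} O.~Akresh and J.~Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217.
\bibitem{ALL} A.~Anshu, Z.~Landau and Y.~Liu. Distributed quantum inner product estimation. STOC 2022.
\bibitem{AS24} S.~Arunachalam and L.~Schatzki. Distributed inner product estimation with limited quantum communication. arXiv:2410.12684.
\bibitem{AS26} S.~Arunachalam and L.~Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.
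\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang and J.~Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.
\bibitem{CGY} S.~Chen, W.~Gong and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.
\bibitem{Choi} M.-D.~Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. Illinois J. Math. 18 (1974).
\bibitem{GM} R.~D.~Gill and S.~Massar. State estimation for large ensembles. Phys. Rev. A 61, 042312 (2000).
\bibitem{GHYZ} W.~Gong, J.~Haferkamp, Q.~Ye and Z.~Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712.
\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
\bibitem{LW} J.~Lee and C.~Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.
\bibitem{LLTQL} Z.~Li, M.~Liu, C.~Tian, S.~Qin and J.~C.~S.~Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429.
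\bibitem{LR} E.~H.~Lieb and M.~B.~Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys. 14 (1973).
\bibitem{MM} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab. 18 (2013).
\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. STOC 2016.
\bibitem{OV} A.~Okounkov and A.~Vershik. A new approach to representation theory of symmetric groups. Selecta Math. 2 (1996).
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206 (1986).
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (1996).
\bibitem{TS} Y.~Tao and H.~Shen. Structural lower bounds for quantum property estimation with persistent memory. arXiv:2611.05792.
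\end{thebibliography}
\end{document}
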